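# The exponential rate of the telescope design problem with non-overlapping pupils

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the semi-infinite problem of placing $N$ non-overlapping pupils of unit diameter on a line, with nonnegative weights, so that the array pattern is as dark as possible on a fixed window $[a,b]$. For every $0<a<b$, we show that the $N$-th root of the optimal level converges to an explicit number $\rho$. When $\rho<1$, we also find the limiting distribution of the spacings in every sequence of arrays attaining this rate. For $b<1$ and $1<a+b<3/2$, this distribution has two atoms: an explicit fraction of the spacings tends to $1$ and the rest to $3/(a+b)$. Equally spaced arrays, including Dolph–Chebyshev arrays, are then exponentially worse than the optimum. The results are asymptotic in $N$. They give the decay rate of the telescope design problem whenever the pattern of a single pupil does not vanish on the window.

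*Keywords:* Semi-infinite programming, telescope design, exponential sums, potential theory, Dolph–Chebyshev arrays

## 1. Introduction

We study the following semi-infinite program (SIP), which comes from the design of linear hypertelescopes [1]:

$$
\begin{aligned}
v_m:=\inf\ v\quad\text{subject to}\quad&\Big|\frac{J_1(\pi\alpha)}{\alpha}\sum_{k=1}^m c_k\cos(2\pi u_k\alpha)\Big|\le v\quad\forall\alpha\in[a,b],\\
&u_1\ge0,\quad u_{k+1}-u_k\ge1,\quad c_k\ge0,\quad \textstyle\sum_kc_k=\frac12 .
\end{aligned}\tag{1}
$$

Here $0<a<b$ and $J_1$ is the Bessel function. The $2m$ pupils have unit diameter and are centered at $\pm u_k$. The spacing constraints keep neighboring pupils from overlapping.

Marendet, Goldsztejn, Chabert and Jermann [12, Section 4.4] solve (1) by branch-and-bound for $m=4$ and $[a,b]=[\frac14,\frac34]$. Their solution $u=(0.5044,\,1.5134,\,2.5241,\,3.5406)$ is almost periodic, and its pupils almost touch. This raises a question. *How fast does $v_m$ decrease with $m$, and what do good designs look like once the non-overlap constraints bind?* We will see that the instance solved in [12] lies exactly on the threshold $a+b=1$, where the answer changes.

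It is convenient to drop the symmetry and the Bessel factor. An *array* consists of positions $x_1\le\dots\le x_N$ and weights $c_k\ge0$ with sum $1$. Its *level* is

$$E=\max_{\alpha\in[a,b]}\Big|\sum_{k=1}^Nc_ke^{2\pi i\alpha x_k}\Big|.$$

The array is *admissible* if all its spacings $x_{k+1}-x_k$, with at most one exception, are at least $1$. The exception accounts for the central spacing $2u_1$ in (1). We write $E_N$ for the infimum of $E$ over admissible arrays.

Let

$$\delta=a+b,\qquad n=\text{the smallest odd integer}\ge\delta,\qquad\Delta=\max\{0,\ n(n-1)-(n+1)\delta\}.$$

If $\delta+\Delta>n(b-a)$, define $\rho\in(0,1)$ as the unique solution of

$$\delta\arctan\rho+\Delta\arctan\big(\rho^{(n-\delta)/\Delta}\big)=\frac{n\pi}{4}(b-a),\tag{2}$$

where the second term is omitted if $\Delta=0$. Otherwise set $\rho=1$. We prove that $E_N^{1/N}\to\rho$.

**Example 1.** *For the window $[\frac12,\frac34]$ we have $\delta=\frac54$, $n=3$ and $\Delta=1$, and (2) gives $\rho\approx0.3554$. This rate is attained by a core of pupils with spacings close to $1$, flanked by two wings with spacings close to $2.4$. The core holds about $71\%$ of the pupils. In contrast, every equally spaced admissible array has $E\ge(\sqrt2-1)^{N-1}$, and $\sqrt2-1\approx0.4142$.*

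The equally spaced case goes back to Dolph [4], whose optimal patterns are Chebyshev polynomials. Free positions have been treated numerically, e.g., in [1, 12, 14]. Fuchs and Fuchs [7] constrain the length of the array instead of its number of elements, and find Dolph–Chebyshev designs optimal or nearly so.

Lower bounds valid for all positions follow from the Turán–Nazarov inequality [13], which gives $E\ge(c(b-a)/b)^{N-1}$ with an absolute constant $c>0$. This bound uses neither the spacing nor the signs of the weights. Lower bounds for exponential sums with separated exponents are given in [5]. Shah and Urschel [15] recently found the exact exponential rate of ill-conditioning of square Vandermonde matrices with separated nodes, using logarithmic potentials. There the coefficients are unrestricted and equally spaced nodes are extremal. To our knowledge, the exact rate for (1) was unknown, and so was the fact that positivity and separation together can force two different spacings.

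In this paper, we 1) prove a lower bound on the level of any admissible array in terms of its individual spacings, 2) construct arrays that match it, which gives the rate $\rho$, 3) determine the spacings of all arrays attaining this rate when $\rho<1$, and 4) deduce that, for $\rho<1$, equally spaced arrays attain the rate if and only if $\Delta=0$.

The lower bound builds on two known ideas. The first is that a real measure with a spectral gap must change sign often [6]. The second is comparison by symmetrization [2].

Section 2 fixes the notation and recalls the tools. Section 3 contains the two bounds and the main results, Theorems 7 and 8. Section 4 applies them to (1).

## 2. Background

Throughout, $C$ and $c$ denote positive constants that depend neither on $N$ nor on the array.

### 2.1. Rescaling

Put $\lambda_k=\delta x_k$ and $h=\pi(b-a)/\delta\in(0,\pi)$. Then

$$E=\max_{|t-\pi|\le h}|\varphi(t)|,\qquad\varphi(t)=\sum_kc_ke^{i\lambda_kt}.$$

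We call the $\lambda_k$ *atoms* and the differences $g_k=\lambda_{k+1}-\lambda_k$ *gaps*. An array is admissible when all its gaps but at most one satisfy $g_k\ge\delta$. Define

$$d(g)=\operatorname{dist}(g,2\mathbb Z),\qquad\bar\sigma=\frac1n+\frac{\Delta}{n\delta},\qquad\Theta(\tau)=4\arctan e^{-\tau}.$$

Note that $\Theta(0)=\pi$ and $\Theta'=-2\operatorname{sech}$. We have

$$d(g)\le\bar\sigma g\quad\text{for all }g\ge\delta,\qquad\text{and}\qquad d(\delta)=\bar\sigma\delta\ \text{ if }\Delta>0.\tag{3}$$

This is clear for $g\ge n$. On $[\delta,n]$ the function $d(g)=|g-n+1|$ is convex, so it suffices to check $g=\delta$. There $n-1-\delta\le(\delta+\Delta)/n$, with equality if $\Delta>0$, and $\delta-n+1\le\delta/n$.

The condition $\rho<1$ is equivalent to $\pi\bar\sigma>h$. In that case, put $\kappa=-\log\rho$ and $\kappa'=\kappa(n-\delta)/\Delta$. Equation (2) becomes

$$\frac1n\Theta(\kappa)+\frac{\Delta}{n\delta}\Theta(\kappa')=h.\tag{4}$$

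If $\Delta>0$, then $n\ge3$ and $\delta<n-1$. Moreover $\kappa'>\kappa$, because $n-\delta-\Delta=n(\delta-n+2)>0$. If $\Delta=0$, all terms containing $\kappa'$ are omitted.

### 2.2. Potentials

Write $z=x+iy$, and let $P_y$ be the Poisson kernel of the upper half-plane. For a bounded, compactly supported $\sigma\ge0$ on $\mathbb R$, put $U^\sigma(z)=\int\log|z-\xi|\,\sigma(\xi)\,d\xi$. Then $\partial_yU^\sigma=\pi P_y*\sigma$ for $y>0$.

Let $D_L$ be the plane slit along $(-\infty,-L]$ and $[L,\infty)$. Let $r(z)=\sqrt{L^2-z^2}$ be the branch with positive real part in $D_L$. It satisfies $\operatorname{Re}r(z)\ge|y|$. The map $\zeta(z)=z/(L+r(z))$ sends $D_L$ conformally onto the unit disc. Hence the Green function of $D_L$ with pole $0$ equals $\Gamma(x/L)$ on $(-L,L)$, where $\Gamma(x)=\operatorname{arccosh}(1/|x|)$. Differentiating in $\tau$ shows that

$$\int_{|x|<L\operatorname{sech}\tau}\Gamma(x/L)\,dx=L\big(\Theta(\tau)+2\tau\operatorname{sech}\tau\big),\qquad\tau\ge0.\tag{5}$$

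### 2.3. Two classical theorems

Let $f^\#$ denote the symmetric nonincreasing rearrangement of $f\ge0$, and let $X^\#$ be the centered interval with the same measure as $X$. For symmetric nonincreasing $w$, write $f\prec w$ if $\int_Xf\le\int_{X^\#}w$ for every $X$ of finite measure.

The Riesz rearrangement inequality [10, Theorem 3.7] states that $\int f_1\,(f_2*f_3)\le\int f_1^\#(f_2^\#*f_3^\#)$ for nonnegative functions vanishing at infinity. For an integrable symmetric nonincreasing kernel $k\ge0$, it implies

$$f\prec w\ \Longrightarrow\ k*f\prec k*w.\tag{6}$$

Indeed $\int_Xk*f\le\int(k*1_{X^\#})f^\#\le\int(k*1_{X^\#})w$, since $k*1_{X^\#}$ is symmetric nonincreasing.

Hörmander's theorem [8, Theorem 4.4.2] states that, for $\psi$ subharmonic on $\mathbb C$, the equation $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le C\int|f|^2e^{-\psi}$ whenever the right-hand side is finite. Here $C$ is absolute.

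Suppose $\psi$ is continuous. Take $f=z^{-1}\bar\partial\chi$, where $\chi$ is a smooth cutoff supported in the unit disc and equal to $1$ near $0$. Then $Y=\chi-zv$ is entire, and the mean value inequality gives

$$Y(0)=1,\qquad|Y(z)|^2\le C(1+|z|)^6\exp\Big(\max_{|z'-z|\le1}\psi(z')-\min_{|z'|\le1}\psi(z')\Big).\tag{7}$$

## 3. Bounding the optimal level

Formally, $\varphi$ is small near $\pi$ when the measure $\sum c_k\cos(\pi\lambda_k-\theta)\,\delta_{\lambda_k}$ nearly has a spectral gap, and this requires many sign changes. On average over $\theta$, a gap $g$ produces $d(g)$ sign changes.

When $\Delta>0$, two kinds of gaps compete. The gap $\delta$ gives the most sign changes per unit length, and the gap $n$ gives the most per pupil. The optimal array uses the first near its center and the second further out. This section makes that argument rigorous.

### 3.1. Subharmonic weights for a given density of zeros

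We need two lemmas. The first treats a density concentrated on one interval.

**Lemma 2.** *Let $l,\tau>0$. There is a continuous, compactly supported, symmetric nonincreasing function $w^\circ\ge0$ such that $w^\circ(0)=2l\tau$ and*

$$-\partial_y(P_y*w^\circ)\ge P_y*\big(\pi1_{[-l,l]}-\Theta(\tau)\big)\qquad(y>0).$$

*Proof.* Let $L=l\cosh\tau$ and $\omega(z)=z\sinh\tau/r(z)$. This function maps the upper half-plane into itself, so $\Psi=\log\frac{1-\omega}{1+\omega}$ has a branch there with $-\pi<\operatorname{Im}\Psi<0$.

On $(-L,L)$, $\omega$ is real, and $|\omega|<1$ exactly when $|x|<l$. For $|x|>L$, $\omega$ is purely imaginary. Since $2\arctan\sinh\tau=\pi-\Theta(\tau)$, the function $W'=\Psi+i(\pi-\Theta(\tau))$ is $O(z^{-2})$ at infinity. Let $W$ be its primitive vanishing at infinity. Then $w=\operatorname{Re}W$ is bounded and continuous on the closed half-plane. Let $w^\circ$ be its boundary function.

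The derivative of $w^\circ$ is $\log|\frac{1-\omega}{1+\omega}|$. It is odd, negative on $(0,L)$ and zero for $|x|>L$. So $w^\circ$ is symmetric nonincreasing and supported in $[-L,L]$.

The bounded harmonic function $-w_y=\operatorname{Im}W'$ has boundary values $\pi1_{[-l,l]}-\Theta(\tau)$ on $(-L,L)$, and at least $-\Theta(\tau)$ elsewhere. This gives the stated inequality.

Finally, the even extension of $w$ is bounded in $D_L$ and vanishes on the slits. Its Laplacian in $D_L$ is the measure $-2(\pi1_{[-l,l]}-\Theta(\tau))\,dx$ on $(-L,L)$. Green's formula and (5) give

$$w^\circ(0)=\int_{-l}^l\Gamma(x/L)\,dx-L\Theta(\tau)=2l\tau.\qquad\square$$

The second lemma shows that no other density is worse.

**Lemma 3.** *Let $s,\tau>0$, and let $\sigma$ be measurable and compactly supported with $0\le\sigma\le s$. There is a continuous subharmonic function $\psi$ on $\mathbb C$ such that*

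$$-\tau\|\sigma\|_1-\pi s\le\psi(z)+U^\sigma(z)-s\,\Theta(\tau)|y|\le0.$$

*Proof.* The case $\sigma=0$ is trivial, and by homogeneity we may take $s=1$. Let $2l=\|\sigma\|_1$, so that $\sigma\prec1_{[-l,l]}$. Put

$$k=\int_0^1P_y\,dy,\qquad f=\pi\sigma-\Theta(\tau),\qquad f^\circ=\pi1_{[-l,l]}-\Theta(\tau).$$

Integrating the inequality of Lemma 2 over $0<y<1$ gives $P_1*w^\circ+k*f^\circ\le w^\circ$.

Define an increasing sequence by $w_0=0$ and $w_{j+1}=(P_1*w_j+k*f)_+$. We claim that $w_j\prec w^\circ$. Assume this for $j$, take $X$ of finite measure, and let $X'=X\cap\{w_{j+1}>0\}$. By (6),

$$\int_Xw_{j+1}=\int_{X'}(P_1*w_j+k*f)\le\int_{X'^\#}(P_1*w^\circ+k*f^\circ)\le\int_{X^\#}w^\circ.$$

This proves the claim. The limit $w$ of the $w_j$ therefore satisfies $0\le w\le2l\tau$ and $w-P_1*w\ge k*f$ almost everywhere.

For $y\ge0$, put

$$\psi(x\pm iy)=\Theta(\tau)y-\int_y^{y+1}\big[(P_\eta*w)(x)+U^\sigma(x+i\eta)\big]\,d\eta.$$

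This function is continuous, and it is harmonic off $\mathbb R$. For $y>0$,

$$\partial_y\psi=P_y*(w-P_1*w-k*f)\ge0.$$

So each function $\psi(x+i(|y|+\varepsilon))$ is subharmonic, and so is their limit $\psi$. The two bounds follow from $0\le w\le2l\tau$ and $0\le\partial_yU^\sigma\le\pi$. $\square$

### 3.2. Lower bounding

A *profile* is a positive nondecreasing step function $\tau$ on $(0,\bar\sigma]$, with finitely many steps, such that

$$\int_0^{\bar\sigma}\Theta(\tau(s))\,ds\le h.$$

It assigns to each gap $g\ge\delta$ the *price*

$$p_\tau(g)=g\int_0^{d(g)/g}\tau(s)\,ds.$$

This is well defined by (3), and $p_\tau\le\max\tau$.

**Proposition 4.** *For every profile $\tau$, all admissible arrays satisfy*

$$\log\frac1E\le\sum_{k:\,g_k\ge\delta}p_\tau(g_k)+o(N),$$

*where the term $o(N)$ depends only on $a$, $b$ and $\tau$.*

*Proof.* Translate the array so that an atom of weight at least $1/N$ lies at $0$. We construct a function $F$ with spectrum in $\pm[\pi-h,\pi+h]$ that is nonnegative at all relevant atoms and at least $\frac12$ at $0$.

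The constants are chosen in the following order. Fix $\eta\in(0,1)$, and put

$$h_1=\int_0^{\bar\sigma}\Theta(\tau(s)+\eta)\,ds<h,\qquad\gamma=\frac{h-h_1}3.$$

Define $K$ by $(\gamma K/2)^2=e^{\max\tau+4}$, and call an atom *near* if it lies in $[-KN,KN]$. A number $\varepsilon\in(0,\frac12)$ is fixed in Step 2, in terms of $\delta,\eta,\gamma$ and $K$ only. Constants $C$ may depend on all of these, and $N$ is large.

*Step 1: a carrier with few sign changes.* Let $k$ be a Schwartz function with $\int k=1$ and spectrum in $[-\gamma,\gamma]$. Choose $R\ge1$ with $2\int_{|x|>R}|k|\le\varepsilon$, and put $M=R/\varepsilon$. Divide $\mathbb R$ into blocks $I_j=[(j-\frac12)M,(j+\frac12)M)$. Let $\theta(x)$ equal a constant $\theta_j$ on $I_j$, and define

$$S(x)=\operatorname{Re}\big(e^{i\pi x}(k*e^{-i\theta})(x)\big).$$

Then $S$ has spectrum in $\pm[\pi-\gamma,\pi+\gamma]$, and $|S|+|S'|\le C$. At the points of $I_j$ at distance at least $R$ from its ends,

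$$|S(x)-\cos(\pi x-\theta_j)|\le\varepsilon.$$

We take $\theta_0=0$, so that $S(0)\ge\frac12$.

Flag a gap between two consecutive near atoms if $S$ is negative at exactly one of its ends. Choose one zero of $S$ in each flagged gap, endpoints allowed. Let $\Pi$ be the monic polynomial with these zeros. Then $\Pi(0)\ne0$, and

$$S(\lambda_k)\,\Pi(\lambda_k)/\Pi(0)\ge0\quad\text{at every near atom.}\tag{8}$$

We now choose $\theta_j$ for $j\ne0$. Consider a gap $g_k\ge\delta$ that lies in $I_j$, at distance at least $R$ from its ends. It can be flagged only if $\cos(\pi x-\theta_j)$ has opposite signs at its two ends, or has modulus at most $\varepsilon$ at one of them. For uniformly random $\theta_j$, this event has probability at most $d(g_k)+2\varepsilon$. Choose $\theta_j$ so that the number of such events is at most its mean.

At most $O(1+R/\delta)$ other gaps meet $I_j$. Hence the number $Z_j$ of zeros of $\Pi$ in $I_j$ satisfies

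$$Z_j\le\sum_{k\in\mathcal G_j}d(g_k)+C_0\varepsilon M\qquad(j\ne0).\tag{9}$$

Here $\mathcal G_j$ indexes the gaps $g_k\ge\delta$ contained in $I_j$, and $C_0$ depends only on $\delta$. Also $Z_j\le C$ for all $j$.

*Step 2: the weight.* Let $\sigma=Z_j/M$ on $I_j$ for $j\ne0$, and $\sigma=0$ on $I_0$. By (9), we can write $\sigma=\sigma'+\sigma''$, with both terms nonnegative and constant on blocks, such that

$$\sigma'\le\frac1M\sum_{k\in\mathcal G_j}d(g_k)\ \text{ on }I_j,\qquad\sigma''\le C_0\varepsilon.$$

Fix $\varepsilon$ so that $\pi C_0\varepsilon\le\gamma$ and $3KC_0\varepsilon\le\eta$. Then $\|\sigma''\|_1\le\eta N$ for large $N$.

Since $\sum_{\mathcal G_j}g_k\le M$, (3) gives $\sigma'\le\bar\sigma$. The function $\Phi(s)=\int_0^s(\tau+\eta)$ is convex and increasing, with $\Phi(0)=0$. Jensen's inequality therefore gives

$$\int_{I_j}\Phi(\sigma')\,dx\le\sum_{k\in\mathcal G_j}g_k\,\Phi\Big(\frac{d(g_k)}{g_k}\Big)\le\sum_{k\in\mathcal G_j}\big(p_\tau(g_k)+\eta\big).\tag{10}$$

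Let $\tau=\tau_i$ on $(s_{i-1},s_i]$, with $s_0=0$, and cut $\sigma'$ into the layers

$$\sigma_i=\min\{(\sigma'-s_{i-1})_+,\ s_i-s_{i-1}\}.$$

Then $\sigma'=\sum\sigma_i$ and $\Phi(\sigma')=\sum(\tau_i+\eta)\sigma_i$. Apply Lemma 3 to each $\sigma_i$ with parameters $(s_i-s_{i-1},\tau_i+\eta)$, and to $\sigma''$ with parameters $(C_0\varepsilon,1)$. Adding the resulting functions and using (10), we obtain a continuous subharmonic $\psi$ with

$$-T\le\psi+U^\sigma-h_2|y|\le0,\qquad h_2\le h_1+\gamma,\qquad T=\sum_{g_k\ge\delta}p_\tau(g_k)+2\eta N+C.\tag{11}$$

*Step 3: an entire function with the signs of $S$.* Let $Y$ be given by (7). The density $\sigma$ is bounded and has mass at most $N$, so $U^\sigma$ varies by $O(\log N)$ on any unit disc. Hence (11) gives

$$|Y(z)|^2\le N^C(1+|z|)^6\exp\big(T+h_2|y|+U^\sigma(0)-U^\sigma(z)\big).\tag{12}$$

Let $\Pi_1$ be the factor of $\Pi$ that collects the zeros outside $I_0$. For a zero $\xi\in I_j$ and any $z$,

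$$\log|z-\xi|-\frac1M\int_{I_j}\log|z-x|\,dx\le\frac1M\int_{I_j}\log\Big(1+\frac M{|z-x|}\Big)dx\le\frac C{1+\operatorname{dist}(z,I_j)}.$$

At $z=0$ and for $j\ne0$, the left-hand side is also at least $-2/|j|$. There are at most $N$ zeros, and at most $C$ per block. Summing gives

$$|\Pi_1(z)/\Pi_1(0)|\le N^Ce^{U^\sigma(z)-U^\sigma(0)}.\tag{13}$$

The zeros in $I_0$ are bounded in number. They stay at distance at least $c$ from $0$, because $S(0)\ge\frac12$ and $|S'|\le C$. By (12) and (13), the entire function

$$G(z)=\frac{\Pi(z)}{\Pi(0)}\,Y(z)\,\overline{Y(\bar z)}$$

satisfies $G(0)=1$ and $|G(z)|\le e^T(N+|z|)^Ce^{h_2|y|}$. By (8), $SG\ge0$ at every near atom.

*Step 4: testing the array.* Put

$$F(x)=S(x)\,G(x)\Big(\frac{\sin(\gamma x/2N)}{\gamma x/2N}\Big)^{2N}.$$

The last factor has exponential type $\gamma$ and lies between $0$ and $\min\{1,(2N/\gamma|x|)^{2N}\}$. Hence $\|F\|_1\le e^TN^C$. Since $T\le(\max\tau+2)N+C$, the choice of $K$ gives $|F(x)|\le N^Ce^{-2N}$ for $|x|\ge KN$.

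We have $h_2+2\gamma\le h$, so by the Paley–Wiener theorem $F$ has spectrum in $\pm[\pi-h,\pi+h]$. Fourier inversion and $|\varphi(-t)|=|\varphi(t)|$ now yield

$$\frac1{2N}-N^Ce^{-2N}\le\sum_kc_kF(\lambda_k)=\frac1{2\pi}\int\hat F(t)\varphi(t)\,dt\le\frac{2h}\pi\|F\|_1\,E.$$

Thus $\log(1/E)\le T+O(\log N)$. Since $\eta$ is arbitrary, the proposition follows. $\square$

When $\rho<1$, equation (4) says that the function $\tau_0$ equal to $\kappa$ on $(0,\frac1n]$ and to $\kappa'$ on $(\frac1n,\bar\sigma]$ is a profile. Its prices single out the useful gaps.

**Lemma 5.** *Let $\rho<1$. Then $p_{\tau_0}\le\kappa$ on $[\delta,\infty)$. On $[\delta,n+2)$, equality holds exactly at $g=n$ and, if $\Delta>0$, at $g=\delta$.*

*Proof.* We have

$$p_{\tau_0}(g)=\kappa\,d(g)+(\kappa'-\kappa)\big(d(g)-g/n\big)_+.$$

The second term is absent if $g\ge n$ or $\Delta=0$, and the claim is then clear. If $\Delta>0$, this function is convex on $[\delta,n]$ and vanishes at the interior point $n-1$. It equals $\kappa$ at $n$. By (3), its value at $\delta$ is $(\delta\kappa+\Delta\kappa')/n=\kappa$. $\square$

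### 3.3. Upper bounding

We obtain the weights as residues of a meromorphic function. The positions are chosen so that these residues have the phases that positivity requires.

**Proposition 6.** *Let $\rho<1$. For every large even $N$ there is a symmetric array with positive weights, all spacings at least $1$, and level $E\le e^{-\kappa N+o(N)}$. If $\Delta=0$, this array is equally spaced.*

*Proof.* Define $L$ by

$$2L\Big[\frac1n\operatorname{sech}\kappa+\Big(\frac1\delta-\frac1n\Big)\operatorname{sech}\kappa'\Big]=N.\tag{14}$$

Put $L_1=L\operatorname{sech}\kappa'$ and $L_2=L\operatorname{sech}\kappa$, with $L_1=0$ if $\Delta=0$. Then $L_1<L_2<L$, and these numbers are fixed multiples of $N$.

*Step 1: the positions.* Suppose first that $\Delta>0$. Let $q_0=1-(n-2)/\delta\in(0,1)$ and $q=q_0+N^{-1/5}$. Let $\xi_j=j/q$ run over the points of $q^{-1}\mathbb Z$ in $[-L_1,L_1]$, and put

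$$Q(z)=\prod_j\big(z-\xi_j-i\sqrt N\big),\qquad\vartheta(x)=\pi x-\arg Q(x)+\arg Q(0),$$

with a continuous argument. The function $\vartheta$ is odd, and

$$\vartheta'(x)=\pi-\sum_j\frac{\sqrt N}{(x-\xi_j)^2+N}=\pi-q\int_{-L_1}^{L_1}\frac{\sqrt N\,d\xi}{(x-\xi)^2+N}+O(N^{-1/2}).$$

Thus $c\le\vartheta'\le\pi$ everywhere, and for large $N$

$$\vartheta'(x)=\begin{cases}\pi(n-2)/\delta-\pi N^{-1/5}+O(N^{-1/4})&\text{if }|x|\le L_1-N^{3/4},\\[2pt]\pi-O(N^{-1/4})&\text{if }|x|\ge L_1+N^{3/4}.\end{cases}$$

Place the first positive atom where $\vartheta=\pi(n-2)/2$. Place the next ones at increments $\pi(n-2)$ of $\vartheta$, as long as they stay below $L_1-N^{3/4}$. Then continue with increments $\pi n$ until there are $N/2$ positive atoms. Finally, reflect through $0$.

The gaps of the first kind are at least $\delta$ and equal $\delta+o(1)$. Those of the second kind are at least $n$, and all but $O(N^{3/4})$ of them equal $n+o(1)$.

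If $\Delta=0$, take no points $\xi_j$, so that $Q=1$ and $\vartheta=\pi x$, and use the atoms $\pm\frac n2,\pm\frac{3n}2,\dots$

In both cases all gaps are at least $\delta$, and $e^{-i\vartheta(\lambda_k)}$ changes sign from each atom to the next. By (14), the atoms have asymptotic density $1/\delta$ on $|x|<L_1$ and $1/n$ on $L_1<|x|<L_2$. They all lie in $|x|\le L_2+o(N)$.

*Step 2: the weights.* For $\xi\in(-L,L)$, let

$$B_\xi(z)=\frac{\zeta(z)-\zeta(\xi)}{1-\zeta(\xi)\zeta(z)}.$$

This function has modulus $1$ on both sides of the slits of $D_L$, and its modulus tends to $1$ at infinity. The quotient $B_\xi(z)/(z-\xi)$ is holomorphic and zero-free in $D_L$, and positive on $(-L,L)$. Define

$$H(z)=\frac{e^{-h\,r(z)}}{r(z)^{3/2}}\ \prod_j\frac{(z-\xi_j-i\sqrt N)\,B_{\xi_j}(z)}{z-\xi_j}\ \prod_{k=1}^N\frac1{B_{\lambda_k}(z)}.$$

Then $H=QV/\Pi$, where now $\Pi(z)=\prod_k(z-\lambda_k)$, and $V$ is holomorphic in $D_L$, even, and positive on $(-L,L)$. The residues of $H$ are

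$$R_k=Q(\lambda_k)V(\lambda_k)/\Pi'(\lambda_k).$$

Both $\Pi'(\lambda_k)$ and $e^{-i\vartheta(\lambda_k)}$ alternate in sign. So the numbers $R_ke^{-i\pi\lambda_k}$ all have the same argument. Take $c_k=|R_k|/\sum_{k'}|R_{k'}|$. These weights are positive and symmetric, and

$$|\varphi(t)|=\frac{\big|\sum_kR_ke^{i(t-\pi)\lambda_k}\big|}{\sum_k|R_k|}.\tag{15}$$

Let $|t-\pi|\le h$. Since $\operatorname{Re}r\ge|y|$, the function $H(z)e^{i(t-\pi)z}$ is $O(|z|^{-3/2})$ at infinity. On the slits, its modulus is

$$(x^2-L^2)^{-3/4}\prod_j\Big(1+\frac N{(x-\xi_j)^2}\Big)^{1/2}\le C(x^2-L^2)^{-3/4},$$

because there are $O(N)$ factors and $|x-\xi_j|\ge cN$. This bound is integrable. By the residue theorem in $D_L$, the numerator of (15) is at most $C$. Hence $E\le C/\max_k|R_k|$.

*Step 3: a large residue.* Let $R_*$ be the residue at the smallest positive atom $\lambda_*=O(1)$. For $|\xi|\le L_2+o(N)$, the quotient $|B_\xi(\lambda_*)/(\lambda_*-\xi)|$ is comparable to $1/L$. If moreover $|\xi|\ge2\lambda_*+1$, then

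$$-\log|B_\xi(\lambda_*)|=\Gamma(\xi/L)+O(1/|\xi|).$$

Only boundedly many atoms and points $\xi_j$ violate this last condition. Using $|\lambda_*-\xi_j-i\sqrt N|\ge|\lambda_*-\xi_j|$, we get

$$\log|R_*|\ge\sum_k\Gamma(\lambda_k/L)-\sum_{j\ne0}\Gamma(\xi_j/L)-hL-O(\log N).$$

Both sums are Riemann sums over separated points, for a function with an integrable logarithmic singularity. Their net density is $1/n$ on $L_1<|x|<L_2$, and $1/\delta-q_0=\bar\sigma$ on $|x|<L_1$. Therefore

$$
\begin{aligned}
\log|R_*|&\ge\frac1n\int_{|x|<L_2}\Gamma(x/L)\,dx+\frac\Delta{n\delta}\int_{|x|<L_1}\Gamma(x/L)\,dx-hL-o(N)\\
&=2L\Big[\frac\kappa n\operatorname{sech}\kappa+\frac{\Delta\kappa'}{n\delta}\operatorname{sech}\kappa'\Big]-o(N)=\kappa N-o(N).
\end{aligned}
$$

The first equality uses (5) and (4). The second uses $\Delta\kappa'=(n-\delta)\kappa$ and (14). $\square$

### 3.4. Convergence of the bounds and optimal spacings

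The two bounds meet.

**Theorem 7.** *For every window $0<a<b$, we have $\lim_{N\to\infty}E_N^{1/N}=\rho$.*

*Proof.* Let $\rho<1$. Proposition 4 and Lemma 5 give $E_N\ge e^{-\kappa N-o(N)}$. Proposition 6 gives the reverse bound for even $N$. For odd $N$, add a distant pupil of weight zero.

If $\rho=1$, then $\pi\bar\sigma\le h$, so every constant $\tau>0$ is a profile. Proposition 4 then gives $e^{-\tau N-o(N)}\le E_N\le1$ for every $\tau>0$. $\square$

Varying the profile shows that the spacings used in Proposition 6 are forced. For $\rho<1$, define

$$\beta=\Big[1+\frac\delta n\Big(\frac{\cosh\kappa'}{\cosh\kappa}-1\Big)\Big]^{-1}\in(0,1)\quad\text{if }\Delta>0,\qquad\beta=0\quad\text{if }\Delta=0.$$

**Theorem 8.** *Let $\rho<1$, and consider any sequence of admissible arrays with $N\to\infty$ and $E^{1/N}\to\rho$. The empirical distribution of the spacings $x_{k+1}-x_k$ converges weakly to the measure with mass $\beta$ at $1$ and mass $1-\beta$ at $n/(a+b)$.*

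*Proof.* Discard the exceptional gap. Let $\mu$ be any weak limit point, on the compact space $[\delta,\infty]$, of the empirical distributions of the gaps $g_k$.

Let $\tau$ be a profile. The price $p_\tau(g)$ is $d(g)$ times the mean of $\tau$ over $(0,d(g)/g)$. Since $\tau$ is nondecreasing, $p_\tau(g)\le p_\tau(n+2)$ for $g\ge n+2$. Proposition 4 therefore implies

$$\kappa\le\int p_\tau\big(\min\{g,n+2\}\big)\,d\mu(g)\qquad\text{for every profile }\tau.\tag{16}$$

Take $\tau=\tau_0$. By Lemma 5, $\mu$ is carried by $\{n\}\cup[n+2,\infty]$, together with $\{\delta\}$ if $\Delta>0$.

Next, modify $\tau_0$ so that it equals $\kappa-\varepsilon$ on $(0,\frac1{n+2}]$ and $\kappa+\varepsilon'$ on $(\frac1{n+2},\frac1n]$. Here $\varepsilon>0$ is small, and $\varepsilon'>0$ is chosen to keep $\int\Theta(\tau)=h$. The result is a profile. The constraint gives $\int_0^{1/n}\tau=\kappa/n+O(\varepsilon^2)$. So the price of $n$, and that of $\delta$ if $\Delta>0$, is $\kappa+O(\varepsilon^2)$, whereas $p_\tau(n+2)=\kappa-\varepsilon$. Now (16) forces $\mu([n+2,\infty])=0$. This settles the case $\Delta=0$.

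If $\Delta>0$, take $\tau=\kappa+\varepsilon$ on $(0,\frac1n]$ and $\tau=\kappa'+\varepsilon'$ on $(\frac1n,\bar\sigma]$. This time $\varepsilon$ is small and of either sign, and again $\int\Theta(\tau)=h$. The constraint reads

$$\frac\varepsilon n\operatorname{sech}\kappa+\frac{\Delta\varepsilon'}{n\delta}\operatorname{sech}\kappa'=O(\varepsilon^2).$$

Hence

$$p_\tau(n)=\kappa+\varepsilon,\qquad p_\tau(\delta)=\kappa-\varepsilon\,\frac\delta n\Big(\frac{\cosh\kappa'}{\cosh\kappa}-1\Big)+O(\varepsilon^2).$$

Since (16) holds for both signs of $\varepsilon$, its first-order term vanishes. This gives $\mu(\{\delta\})=\beta$ and $\mu(\{n\})=1-\beta$. Dividing the gaps by $\delta$ ends the proof. $\square$

**Corollary 9.** *Let $\rho<1$. If $\Delta=0$, equally spaced arrays attain the rate $\rho$. If $\Delta>0$, there is $\rho_1>\rho$ such that, for large $N$, every equally spaced admissible array has $E\ge\rho_1^N$, whatever its spacing and weights.*

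*Proof.* The first claim is in Proposition 6. If the second failed, Theorem 7 would give a sequence of equally spaced admissible arrays with $E^{1/N}\to\rho$. Their spacing distributions are point masses. These cannot converge to a measure with two atoms, which contradicts Theorem 8. $\square$

## 4. Application to the telescope design problem

### 4.1. The three regimes

A feasible point of (1) defines an admissible array with $N=2m$, and the arrays of Proposition 6 are feasible for (1). If the Bessel factor does not vanish on $[a,b]$, it changes the objective by a bounded factor only. Theorems 7 and 8 therefore give the following result.

**Corollary 10.** *Suppose that $J_1(\pi\alpha)\ne0$ on $[a,b]$, which holds in particular if $b\le1.2$. Then $v_m^{1/m}\to\rho^2$. If $\rho<1$, the spacings of any sequence of feasible designs attaining this rate have the limiting distribution of Theorem 8.*

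For $b<1$ we always have $\rho<1$, and there are three regimes.

- If $a+b\le1$, then $\rho=\tan\frac{\pi(b-a)}{4(a+b)}$, and the limiting spacing is $1/(a+b)$.
- If $1<a+b<\frac32$, the two spacings $1$ and $3/(a+b)$ both occur, and
$$\delta\arctan\rho+(6-4\delta)\arctan\big(\rho^{(3-\delta)/(6-4\delta)}\big)=\tfrac{3\pi}4(b-a).$$
- If $a+b\ge\frac32$, then $\rho=\tan\frac{3\pi(b-a)}{4(a+b)}$, and the limiting spacing is $3/(a+b)$.

The window of [12] is on the boundary between the first two regimes. For it, $v_m^{1/m}\to3-2\sqrt2$ and the limiting spacing is $1$. This is consistent with the solution computed there for $m=4$.

### 4.2. Narrowing the window

Table 1 shows the effect of moving the inner edge of that window. Its entries are rounded values of the solution of (2) and of $\beta$.

| Window | $\rho$ | Limiting spacings and their proportions |
|---|---|---|
| $[1/4,\,3/4]$ | 0.4142 | $1$ (100%) |
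| $[3/8,\,3/4]$ | 0.3972 | $1$ (93%), $8/3$ (7%) |
| $[1/2,\,3/4]$ | 0.3554 | $1$ (71%), $12/5$ (29%) |
| $[5/8,\,3/4]$ | 0.2150 | $1$ (7%), $24/11$ (93%) |

*Table 1: Optimal rate per pupil and optimal spacings.*

Equally spaced arrays gain nothing in rate over the first three rows, although the window is halved.

**Proposition 11.** *If $[a,b]\supseteq[\frac12,\frac34]$, every equally spaced array with spacing $s\ge1$ has $E\ge(\sqrt2-1)^{N-1}$.*

*Proof.* The squared modulus of the pattern is a polynomial of degree at most $N-1$ in $X=\sin^2(\pi s\alpha)$, equal to $1$ at $X=0$. As $\alpha$ runs over $[\frac12,\frac34]$, $X$ covers an interval $[X_-,X_+]$. Put $\nu=\sqrt{X_-/X_+}$. The extremal growth of Chebyshev polynomials outside an interval gives

$$1\le E^2\Big(\frac{1+\nu}{1-\nu}\Big)^{N-1}.$$

It remains to show that $\nu\le1/\sqrt2$. For $1\le s<\frac43$, we have $\nu=\sin(3\pi s/4)/\sin(\pi s/2)$, which decreases from $1/\sqrt2$. For $\frac43\le s\le2$, we have $\nu=0$. For $s>2$, the angle $\pi s\alpha$ covers an interval of length greater than $\pi/2$. So either $X_-=0$, or $X_+=1$ and $X_-\le\frac12$. $\square$

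On $[\frac12,\frac34]$, the design with two spacings thus reaches a given small level with asymptotically about $15\%$ fewer pupils than the best equally spaced design.

## 5. Conclusion

We have determined the exponential rate of the optimal level of an array of non-overlapping pupils for every window. When this rate is below $1$, we have also determined the spacings needed to attain it. For a range of windows, the non-overlap constraints lead to two spacings, and periodic designs lose an exponential factor. The SIP (1) thereby gives global solvers a scalable nonconvex family whose asymptotic behavior is known. Any box imposed on the positions must be large enough to contain the wings.

The results are asymptotic. They do not give the subexponential factor in $E_N$, the number of pupils from which the wings become profitable, or the order of decay when $\rho=1$. The second of these questions could be explored with a rigorous solver such as that of [12], or with the discretization methods of [3, 11], for which the exact Bessel factor is available in interval form [9].
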